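# The Exact Cost of the Block Size in Adaptive Wavelet Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many neighboring coefficients a wavelet estimator must use in order to adapt. For every sequence of block sizes $L$ and every Besov body $B^s_{p,q}(M)$, we find the asymptotic minimax risk, including the constant, among all adaptive blockwise estimators. One estimator attains it on all bodies at once. The critical block size is $(\log n)^{s/s_*}$, where $s_*=s-(1/p-1/2)_+$, so the customary size $\log n$ is too small whenever $p<2$. Above the critical size the unrestricted minimax constant is attained. Below it even the minimax rate is lost, and this remains true for overlapping, cross-level and data-dependent neighborhoods. Adaptation over the whole Besov scale is possible if and only if $\log L/\log\log n\to\infty$.

*Keywords and Phrases:* Besov space; Block thresholding; Empirical Bayes; Exact minimax constant; Information pooling.

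## 1 Introduction

Wavelet estimators that treat coefficients one at a time pay a logarithmic factor for not knowing the smoothness of the function. Block thresholding removes this factor by letting neighboring coefficients share a decision. Hall et al (1999) use blocks of size $(\log n)^2$. Cai (1999) uses size $\log n$, and obtains the minimax rate on Besov bodies with $p\ge2$ but an extra logarithmic factor when $p<2$. Cai (2008) proves that no estimator adapts if each coefficient estimate uses $o(\log n)$ observations. This settles the order of pooling needed in the dense case $p\ge 2$.

The standard procedures for the sparse case $p<2$ use far more information. Donoho and Johnstone (1995) tune a threshold on an entire resolution level. Cai and Zhou (2009) also tune the block size in this way, and Park (2010) does the same for a block rule based on the SCAD penalty. Zhang (2005) attains the exact minimax constant on all Besov bodies by empirical Bayes methods, with blocks whose size at the relevant levels is a power of $n$. These results do not say how well one can do with a given number of neighbors.

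We answer this question, without restricting the rule used inside a block. There are three main results.

1. For every block size we identify the adaptive minimax risk up to a factor $1+o(1)$, and we construct an estimator that attains it (Theorem 2).
2. This risk exceeds the unrestricted minimax risk by a factor of order
$$1+\{(\log n)^s/L^{s_*}\}^{2/(2s+1)}.$$
The ratio of the two risks tends to one when $L/(\log n)^{s/s_*}\to\infty$ (Theorem 3). Thus Zhang's exact constant is available from blocks of polylogarithmic size.
3. The same order is a lower bound for every adaptive estimator in which each coefficient estimate reads at most $L$ observations, however they are chosen (Theorem 4). For $p<2$ this raises Cai's lower bound to its true order.

Section 2 describes the model and the results that we quote. Section 3 gives the estimator and the theorems. Section 4 compares them with existing block rules, including the SCAD rule. All proofs are in Section 5.

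## 2 Background

We work in the Gaussian sequence model for wavelet coefficients,
$$y_{j,k}=\theta_{j,k}+n^{-1/2}z_{j,k},\qquad j\ge0,\quad k=1,\dots,2^j,\tag{1}$$
where the $z_{j,k}$ are independent standard normal variables. We write $x=\sqrt n\,y$ and $\mu=\sqrt n\,\theta$, and $\|\cdot\|$ is the Euclidean norm. The Besov body is
$$B=B^s_{p,q}(M)=\Big\{\theta:\ \big\|\big(2^{j(s+1/2-1/p)}\|\theta_j\|_p\big)_{j\ge0}\big\|_q\le M\Big\},$$
and we allow the full range
$$0<p,q\le\infty,\qquad 0<M<\infty,\qquad s>(1/p-1/2)_+.\tag{2}$$
Put
$$\beta=s+\tfrac12,\qquad \bar p=\min(p,2),\qquad s_*=\beta-1/\bar p>0,\qquad N=(M^2n)^{1/(2s+1)}.$$
The minimax risk $R^*=\inf_{\hat\theta}\sup_{\theta\in B}E_\theta\|\hat\theta-\theta\|^2$ satisfies
$$nR^*\asymp N.\tag{3}$$
See Donoho and Johnstone (1998) and Zhang (2005, (3.10)).

Let $L=L_n\in\{1,2,\dots,\infty\}$. Divide each level into consecutive blocks $b$ of size $L$, with at most one shorter block. A level with $2^j\le L$ is a single block. A *block estimator* is one for which each $\hat\theta_b$ is a measurable function of $y_b$, which may depend on $b$ and $n$.

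More generally, an estimator is *$L$-local* if each $\hat\theta_{j,k}$ is computed after reading at most $L$ entries of $y$. The entries may lie at any level. Each position may be chosen from the values already read and from independent randomization. This class contains block estimators, the overlapping blocks of Cai and Silverman (2001), and vertical blocks.

Adaptivity enters through one weak condition. For a fixed $\gamma\in[0,1)$, we require
$$nE_0\|\hat\theta\|^2=O(n^{\gamma+\eta})\quad\text{for every }\eta>0.\tag{4}$$
Every body contains the origin. Hence an estimator that is within a logarithmic factor of minimax on a body of smoothness $s_0$ satisfies (4) with $\gamma=1/(2s_0+1)$. If this holds for arbitrarily large $s_0$, it satisfies (4) with $\gamma=0$.

Next consider one block, $x=\mu+z\in\mathbb R^\ell$. Let $\varphi$ be the standard normal density and $\bar\Phi$ its upper tail. For a distribution $G$, let $\varphi_G=\varphi*G$, and let $\delta_G(t)=t+\varphi_G'(t)/\varphi_G(t)$ be the posterior mean, applied coordinatewise to vectors. If $G_\mu$ is the empirical distribution of $\mu_1,\dots,\mu_\ell$, then
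$$r(\mu)=E_\mu\|\delta_{G_\mu}(x)-\mu\|^2$$
is the smallest risk of a rule that applies one function to every coordinate.

The likelihood $\prod_i\varphi_G(x_i)$ has a unique maximizer $\hat G$, supported in $[\min x_i,\max x_i]$ (Lindsay, 1995). Define
$$T(x)=\delta_{\hat G}(x),\qquad W(x)=\sum_{i=1}^\ell\log\frac{\varphi_{\hat G}(x_i)}{\varphi(x_i)}.$$
Here $T$ is the empirical Bayes estimator of Jiang and Zhang (2009), and $W$ is the likelihood ratio statistic studied by Jiang and Zhang (2016). Let $\kappa(\mu)$ be the Lebesgue measure of $\bigcup_i[\mu_i-1,\mu_i+1]$. The denoising theorem of Saha and Guntuboyina (2020, Section 3), in dimension one and with the compact set $\{\mu_1,\dots,\mu_\ell\}$, gives an absolute constant $C$ such that
$$E_\mu\|T(x)-\delta_{G_\mu}(x)\|^2\le C\kappa(\mu)\log^5(e\ell).\tag{5}$$
The case $\ell=1$ is trivial. Any fixed power of the logarithm would serve our purpose.

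We also use the identity of Guo et al (2005). Let $U$ be a bounded random vector, let $Z$ be an independent standard normal vector, and put $\mathrm{mmse}(v)=E\|U-E(U\mid\sqrt v\,U+Z)\|^2$. This function is nonincreasing, and
$$2\,\mathrm{KL}\big(\mathrm{law}(\sqrt c\,U+Z)\,\|\,\mathrm{law}(Z)\big)=\int_0^c\{E\|U\|^2-\mathrm{mmse}(v)\}\,dv.\tag{6}$$

## 3 Proposed estimator and its asymptotic properties

Section 3.1 defines the *LR-Block-EB estimator*. Section 3.2 gives its risk and the matching lower bounds.

### 3.1 LR-Block-EB estimator

The usual block rules test the energy $\|x_b\|^2$ and then multiply the whole block by one factor. We test the likelihood ratio $W$ instead, and apply $T$ to the blocks that survive.

For $u>0$, let $\lambda=\lambda(\ell,u)$ be the smallest $t\ge1$ such that $P_0(W>t)\le\bar\Phi(u)$. Put
$$\hat\mu(x)=T(x)\,I\{W(x)>\lambda(\ell,u)\}.\tag{7}$$
For a block $b$ of size $\ell$ at level $j$, take
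$$u^2=2\{\log(2^j/n^\gamma)\}_++16\log\{(j+2)\ell\},\qquad \hat\theta^*_b=n^{-1/2}\hat\mu(\sqrt n\,y_b).\tag{8}$$
The estimator $\hat\theta^*$ does not depend on $(s,p,q,M)$. The choice $\gamma=0$ covers every body in (2).

Its risk is described by the following oracle. Let $D(\mu)=\ell\,\mathrm{KL}(\varphi_{G_\mu}\|\varphi)$ and
$$\rho_t(\mu)=\begin{cases}\|\mu\|^2&\text{if }D(\mu)\le t,\\ r(\mu)&\text{if }D(\mu)>t.\end{cases}$$
The oracle discards a block whose divergence from pure noise is at most $t$. Otherwise it uses the best coordinatewise rule.

### 3.2 Asymptotic properties

We begin with an oracle inequality for one block. Its remainder terms are
$$\Delta(\mu)=\min\{\ell,\ \kappa(\mu)\log^5(e\ell)\},\qquad w_H(\mu)=\|\mu\|^2I\{\|\mu\|^2>HD(\mu)\}.$$

**Theorem 1.** *Let $u^2\ge16\log(2\ell)$, $0<\epsilon<1$ and $H\ge8$. The rule (7) has the following properties.*

(i) $\lambda\le(1+\epsilon)u^2/2+C_\epsilon\log^6(e\ell)$.

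(ii) *If $\|\mu\|\le u/2$, then*
$$E_\mu\|\hat\mu-\mu\|^2\le(1+Ce^{-u^2/20})\|\mu\|^2+C(\ell+u^2)e^{-u^2/2}.$$

(iii) *For all $\mu$ and all $t\ge(1+\epsilon)\lambda$,*
$$E_\mu\|\hat\mu-\mu\|^2\le(1+3\epsilon)\rho_t(\mu)+w_H(\mu)+C_{\epsilon,H}\Delta(\mu).$$

From now on, $B$ satisfies (2) and $1/(2s+1)>\gamma$, and $L=L_n$ is an arbitrary sequence. Define
$$\Lambda=\log(N/n^\gamma),\qquad Q=\sup_{\theta\in B}\sum_b\rho_\Lambda(\sqrt n\,\theta_b).$$
The main theorem identifies $Q/n$ as the adaptive minimax risk for block size $L$.

**Theorem 2.**

(i) *The LR-Block-EB estimator satisfies $nE_0\|\hat\theta^*\|^2\le Cn^\gamma$ and*
$$\sup_{\theta\in B}E_\theta\|\hat\theta^*-\theta\|^2\le(1+o(1))\,Q/n.$$

(ii) *Every block estimator $\hat\theta$ with block size $L$ that satisfies (4) has*
$$\sup_{\theta\in B}E_\theta\|\hat\theta-\theta\|^2\ge(1-o(1))\,Q/n.$$

To evaluate $Q$, put $L^*=(\log n)^{s/s_*}$. For finite $L$, put $K=N\{L(2\Lambda)^{-\bar p/2}\}^{1/(\beta\bar p)}$, $d_j=2^j/K$, and
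$$\Psi(K)=\sup\Big\{\sum_{j\in\mathbb Z}\min\big(d_j,\ \xi_j^{\bar p}d_j^{1-\beta\bar p}\big):\ \xi_j\ge0,\ \|\xi\|_q\le1\Big\}.$$
The function $\Psi$ is periodic in $\log_2K$. Since $\beta\bar p>1$, it lies between two positive constants that depend only on $s$ and $p$.

**Theorem 3.**

(i) *For every sequence $L$,*
$$Q/n\asymp n^{-2s/(2s+1)}\big\{1+(L^*/L)^{2s_*/(2s+1)}\big\}.$$

(ii) *If $L/L^*\to\infty$, then $Q/n\sim R^*$.*

(iii) *If $L/L^*\to0$, then*
$$Q/n\sim\Psi(K)\,M^{2/(2s+1)}\,(2\Lambda/n)^{2s/(2s+1)}\,L^{-2s_*/(2s+1)}.$$

(iv) *If $q=\infty$, then $Q/n\sim R^*$ holds only if $L/L^*\to\infty$.*

The next theorem shows that no other choice of neighbors improves the rate.

**Theorem 4.** *There is $c>0$ such that every $L$-local estimator satisfying (4) has, for large $n$,*
$$\sup_{\theta\in B}E_\theta\|\hat\theta-\theta\|^2\ge c\,Q/n.$$
*If $p\ge2$ and $L=o(\log n)$, then $c$ can be replaced by $1-o(1)$.*

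**Corollary 1.** *The following statements are equivalent.*

(a) *Some $L$-local estimator has maximum risk $O(R^*)$ on every body in (2).*

(b) *The estimator $\hat\theta^*$ with $\gamma=0$ has maximum risk $(1+o(1))R^*$ on every body in (2).*

(c) $\log L/\log\log n\to\infty$.

*If only bodies with $p\ge1$ and $s\ge1/p$ are considered, then (a) holds if and only if $\liminf L/(\log n)^2>0$.*

## 4 Comparison with existing block rules

Table 1 gives the order of the smallest possible ratio of maximum risk to $R^*$ among adaptive $L$-local estimators. The second row covers the Bump Algebra and the two bodies that bracket the functions of bounded variation.

**Table 1: Cost of the block size**

| Body | $L=1$ | $L\asymp\log n$ | $L\asymp(\log n)^2$ | Critical size |
|---|---|---|---|---|
| $s=1,\ p\ge2$ | $(\log n)^{2/3}$ | $1$ | $1$ | $\log n$ |
| $s=1,\ p=1$ | $(\log n)^{2/3}$ | $(\log n)^{1/3}$ | $1$ | $(\log n)^2$ |
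| $s=2,\ p=1/2$ | $(\log n)^{4/5}$ | $(\log n)^{3/5}$ | $(\log n)^{2/5}$ | $(\log n)^4$ |

For $p<2$, the extra cost comes from signals with one coefficient of size $\sqrt{2\Lambda/n}$ in each block. Such a coefficient gains nothing from its neighbors.

When $L\asymp\log n$ and $p<2$, the ratio is $(\log n)^{(2/p-1)/(2s+1)}$. This is the factor in the upper bound of Cai (1999). Cai (2012) notes that block thresholding with a fixed size and threshold cannot avoid a logarithmic loss. Theorem 4 shows that, at this block size, no rule of any kind can reduce it. Theorems 2 and 3 show that a larger fixed size removes it entirely when the rule (7) is used. The SURE procedures of Cai and Zhou (2009) and Park (2010) escape the lower bound because their tuning reads the whole level.

For short blocks, a simpler rule is already optimal. The block SCAD rule of Park (2010), with $a>2$, multiplies $x_b$ by
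$$\begin{cases}(1-\lambda/\|x_b\|^2)_+&\text{if }\|x_b\|^2\le2\lambda,\\ (a-1-a\lambda/\|x_b\|^2)/(a-2)&\text{if }2\lambda<\|x_b\|^2\le a\lambda,\\ 1&\text{if }\|x_b\|^2>a\lambda.\end{cases}$$

**Proposition 1.** *Let $L=o(\log n)$ and take $\lambda=(\sqrt\ell+u)^2$, with $u$ as in (8). Then the block SCAD rule satisfies (4) and has maximum risk $(1+o(1))Q/n$ on $B$. The same holds for the block James–Stein and block hard thresholding rules.*

All of these results concern model (1) with known noise level. For general $L$-local estimators with $L=O(L^*)$, we determine the constant only in the case stated in Theorem 4.

## 5 Proofs

The letters $C$ and $c$ denote positive constants, unless $c$ is explicitly given a value. In Lemmas 1–3 and Theorem 1, constants depend only on their subscripts. Afterwards they may also depend on $(s,p,q,M,\gamma)$.

Theorem 1 rests on two lemmas.

**Lemma 1.** *Let $\mu\in\mathbb R^\ell$, $0<c<1$ and $H\ge8$.*

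(i) $r(\mu)\le\ell\|\mu\|^2/(\ell+\|\mu\|^2)$ *and* $D(\mu)\le\|\mu\|^2/2$. *In particular $r\le\rho_t$.*

(ii) $D(\sqrt c\,\mu)\le cD(\mu)$ *and* $\rho_{ct}(\sqrt c\,\mu)\ge c\rho_t(\mu)$.

(iii) $\|\mu\|^2\le2D(\mu)/(1-c)+r(\sqrt c\,\mu)/c$.

(iv) $w_H(\mu)\le\min\{4r(\mu/\sqrt2),\,16\ell/H\}$ *and* $\rho_t(\mu)\le r(\mu)+w_H(\mu)+\min(\|\mu\|^2,Ht)$.

(v) *Under $P_\mu$, the statistic $Y_\mu=\sum_i\log(\varphi_{G_\mu}/\varphi)(x_i)$ has mean $D(\mu)$ and variance at most $\|\mu\|^2$.*

*Proof.* Let $m(v)$ be $\ell$ times the mmse function of a scalar $U\sim G_\mu$. By (6), for $0<c\le1$,
$$r(\sqrt c\,\mu)=c\,m(c),\qquad 2D(\sqrt c\,\mu)=\int_0^c\{\|\mu\|^2-m(v)\}\,dv.\tag{9}$$
The integrand is nondecreasing and lies in $[0,\|\mu\|^2]$. This gives the two bounds on $D$ in (i) and (ii). It also gives $2D(\mu)\ge(1-c)\{\|\mu\|^2-m(c)\}$, which is (iii). The bound on $r$ in (i) is the risk of the best rule of the form $\alpha x$.

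If $D(\mu)\le t$, then $D(\sqrt c\,\mu)\le ct$ and $\rho_{ct}(\sqrt c\,\mu)=c\|\mu\|^2$. Otherwise $\rho_{ct}(\sqrt c\,\mu)\ge c\,m(c)\ge c\,r(\mu)$. This proves (ii).

For (iv), suppose that $\|\mu\|^2>HD(\mu)$. Part (iii) with $c=1/2$, followed by (i), gives
$$(1-4/H)\|\mu\|^2\le2r(\mu/\sqrt2)\le\frac{2\ell\|\mu\|^2}{2\ell+\|\mu\|^2}.$$
Since $4/H\le1/2$, both bounds on $w_H$ follow. The bound on $\rho_t$ follows from the definitions.

In (v), the mean is $D(\mu)$ because the densities of the $x_i$ average to $\varphi_{G_\mu}$. The derivative of $\log(\varphi_G/\varphi)$ is $\delta_G$. The Gaussian Poincaré inequality and Jensen's inequality give $\mathrm{Var}\,Y_\mu\le E\|\delta_{G_\mu}(x)\|^2\le\|\mu\|^2$. $\square$

The second lemma uses moment matching, as in Ghosal and van der Vaart (2001). Related tail bounds appear in Jiang and Zhang (2016).

**Lemma 2.** (i) *For every $x$, $\|T(x)-x\|^2\le\ell$.*

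(ii) *For $t\ge1$, $P_0(W>t)\le\exp\{-t+Ct^{2/3}\log^2(e\ell)\}$.*

*Proof.* (i) Differentiating the log likelihood at $\hat G$ toward a point mass shows that
$$\Gamma(v)=\frac1\ell\sum_i\frac{\varphi(x_i-v)}{\varphi_{\hat G}(x_i)}\le1\quad\text{for all }v.$$
Since $\int\Gamma\,d\hat G=1$, every support point of $\hat G$ maximizes $\Gamma$. Hence $\int\Gamma''\,d\hat G\le0$, that is,
$$\sum_i\int(x_i-v)^2\frac{\varphi(x_i-v)}{\varphi_{\hat G}(x_i)}\,d\hat G(v)\le\ell.$$
Jensen's inequality gives (i). Also, $\Gamma(x_i)\le1$ gives $\varphi_{\hat G}(x_i)\ge\varphi(0)/\ell$.

(ii) Let $R=\lceil\sqrt{2t}\rceil$. Outside an event of probability at most $\ell e^{-t}$, all $|x_i|\le R$, and then $\hat G$ is supported in $[-R,R]$. Divide this interval into $2R$ unit intervals $F$ with midpoints $v_F$. Put $k=\lceil\log_2(20\ell^2)\rceil$ and $h=1/(30Rk\ell^2)$.

To a distribution $G$ on $[-R,R]$ attach the $2Rk$ numbers $\int_F(v-v_F)^i\,dG(v)\in[-1,1]$, $0\le i<k$. Suppose that these numbers differ by at most $h$ for $G$ and $G'$. Fourier inversion gives $\|\varphi^{(i)}\|_\infty\le i!$, so Taylor expansion on each $F$ yields
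$$\|\varphi_G-\varphi_{G'}\|_\infty\le2^{1-k}+2Rkh\le\varphi(0)/(2\ell^2).$$
There is therefore a deterministic net $\mathcal G$ of this accuracy with
$$\log|\mathcal G|\le2Rk\log(1+2/h)\le Ct^{2/3}\log^2(e\ell).$$
By the lower bound on $\varphi_{\hat G}(x_i)$, some $G\in\mathcal G$ has likelihood at least $(1-1/(2\ell))^\ell\ge1/2$ times that of $\hat G$. Each fixed likelihood ratio has mean one under $P_0$. Markov's inequality gives $P_0(W>t)\le(\ell+2|\mathcal G|)e^{-t}$. $\square$

*Proof of Theorem 1.* (i) For every $\eta>0$,
$$Ct^{2/3}\log^2(e\ell)\le\eta t+C_\eta\log^6(e\ell),\qquad-\log\bar\Phi(u)\le(1+\eta)u^2/2+C_\eta.$$
Apply Lemma 2(ii) with $\eta$ small.

(ii) Let $A=\{W>\lambda\}$. The risk equals
$$\|\mu\|^2P_\mu(A^c)+E_\mu\|T-\mu\|^2I_A.\tag{10}$$
Lemma 2(i) gives $\|T-\mu\|^2\le2\ell+2\|z\|^2$. Since $Ee^{\|z\|^2/4}=2^{\ell/2}$, we have $E\|z\|^2I\{\|z\|^2>4\ell+4u^2\}\le8e^{-u^2/2}$. Hence
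$$E_\mu\|T-\mu\|^2I_A\le C(\ell+u^2)\{P_\mu(A)+e^{-u^2/2}\}.$$
By the Neyman–Pearson lemma, $P_\mu(A)\le\bar\Phi(u-\|\mu\|)\le e^{-(u-\|\mu\|)^2/2}$. This is at most $e^{1-u^2/2}$ if $\|\mu\|\le1/u$. It is at most $u^2\|\mu\|^2e^{-u^2/8}$ if $1/u<\|\mu\|\le u/2$. The claim follows because $\ell\le e^{u^2/16}$.

(iii) Write $\delta=\delta_{G_\mu}(x)$, $r=r(\mu)$ and $\Xi=\|\delta-\mu\|^2$. Let $U\sim G_\mu$ and $X=U+Z$ be scalar. Then $E\|x-\delta\|^2=\ell E\{E(Z\mid X)^2\}\le\ell$. Lemma 2(i) and (5) therefore give $E\|T-\delta\|^2\le C\Delta(\mu)$.

The variable $\zeta=\delta_{G_\mu}(X)-U=Z-E(Z\mid X)$ satisfies $Ee^{\zeta^2/16}\le Ee^{Z^2/4}=\sqrt2$ by convexity. Splitting at $\zeta^2=32\log(e\ell)$ gives
$$\mathrm{Var}\,\Xi\le\ell E\zeta^4\le32r\log(e\ell)+C.$$
Thus $E\Xi I_A\le rP(A)+\epsilon r+C_\epsilon\log(e\ell)$. Note that $\Delta(\mu)\ge\log(e\ell)\ge1$. Since $\|T-\mu\|^2\le(1+\epsilon)\Xi+(1+1/\epsilon)\|T-\delta\|^2$, the risk (10) is at most
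$$\|\mu\|^2P(A^c)+rP(A)+3\epsilon r+C_\epsilon\Delta(\mu).$$

If $D(\mu)\le t$, the first two terms total at most $\|\mu\|^2=\rho_t(\mu)$. If $D(\mu)>t$ and $\|\mu\|^2>HD(\mu)$, they total at most $w_H(\mu)+\rho_t(\mu)$. In the remaining case, $D(\mu)-\lambda\ge\epsilon D(\mu)/2$. Since $W\ge Y_\mu$, Lemma 1(v) gives
$$\|\mu\|^2P(A^c)\le\frac{4\|\mu\|^4}{\epsilon^2D(\mu)^2}\le\frac{4H^2}{\epsilon^2}.\qquad\square$$

The lower bound uses random permutations within blocks. Comparisons between permutation priors and independent priors go back to Hannan and Robbins (1955), and Han and Niles-Weed (2024) give general $\chi^2$ bounds. We need an elementary version that is linear in $\kappa(\mu)$.

**Lemma 3.** *Let $U$ be a uniformly random permutation of the entries of $\mu\in\mathbb R^\ell$, and let $\Pi_\mu$ be the law of $X=U+Z$.*

(i) $J(\mu):=\mathrm{KL}(\Pi_\mu\|\varphi_{G_\mu}^{\otimes\ell})\le\kappa(\mu)\log(e\ell)$.

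(ii) *For $0<\epsilon<1$, the Bayes risk for the prior $\sqrt{1-\epsilon}\,U$ is at least $(1-\epsilon)r(\mu)-2\Delta(\mu)/\epsilon$.*

*Proof.* (i) Given the first $i-1$ indices of the permutation, $X_i$ has density $f_i$, the average of $\varphi(\cdot-\mu_k)$ over the remaining indices. The chain rule, convexity of KL, and $\mathrm{KL}\le\chi^2$ give
$$J(\mu)\le\sum_i\int\frac{\mathrm{Var}\,f_i(v)}{\varphi_{G_\mu}(v)}\,dv.$$
The variance formula for sampling without replacement shows that
$$\mathrm{Var}\,f_i(v)\le\frac{\varphi_{G_\mu}(v)\max_k\varphi(v-\mu_k)}{\ell-i+1}.$$
Finally, $\varphi(v)\le\int_{-1}^1\varphi(v-h)\,dh$, so $\int\max_k\varphi(v-\mu_k)\,dv\le\kappa(\mu)$. Summing over $i$ proves (i).

(ii) Let $\tilde m$ be the mmse function of the vector $U$, and let $m$ be as in (9). Then $\tilde m\le m$. Each marginal of $\Pi_\mu$ is $\varphi_{G_\mu}$, so $\mathrm{KL}(\Pi_\mu\|P_0)=D(\mu)+J(\mu)$. By (6) and (9),
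$$2J(\mu)=\int_0^1(m-\tilde m)\ge\epsilon\{m(1)-\tilde m(1-\epsilon)\}.$$
The Bayes risk $(1-\epsilon)\tilde m(1-\epsilon)$ is therefore at least $(1-\epsilon)r(\mu)-2J(\mu)/\epsilon$. It is also at least $0\ge r(\mu)-\ell$. These two bounds give (ii). $\square$

We now sum over a Besov body. Put $a_j=(N/2^j)^\beta$ and fix $\omega\in(1/\beta,\bar p)$. For $\theta\in B$ and $\mu=\sqrt n\,\theta$, Jensen's inequality gives
$$\sum_k|\mu_{j,k}|^{\bar p}\le2^j(\xi_ja_j)^{\bar p},\qquad\text{where }\xi_j=\frac{2^{j(\beta-1/p)}\|\theta_j\|_p}{M}\text{ and }\|\xi\|_q\le1.\tag{11}$$
Summing two geometric series shows that, for $\alpha>1/\beta$ and $A_1,A_2>0$,
$$\sum_j2^j\min(A_1,A_2a_j^\alpha)\le C_\alpha NA_1^{1-1/(\beta\alpha)}A_2^{1/(\beta\alpha)}.\tag{12}$$
Call level $j$, and its blocks, *central* if $|\log(2^j/N)|\le\sqrt\Lambda$. The same series show that, for every fixed $k$,
$$\sum_{j\text{ not central}}(j+\Lambda)^k2^j\min(1,a_j^\omega)\le C_kN\Lambda^ke^{-c\sqrt\Lambda}=o(N).\tag{13}$$

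Define
$$S=N\Lambda^{s/\beta}L^{-s_*/\beta},\qquad V=\sup_{\theta\in B}\sum_b\min(\|\mu_b\|^2,2\Lambda),$$
with $S=0$ if $L=\infty$. Note that $S/N\asymp(L^*/L)^{s_*/\beta}$.

By passing to subsequences, we may assume that one of two cases holds for all $n$:

- *Short blocks:* $\log L\le(\log\Lambda)^2$. Then $\log^k(eL)=o(\Lambda)$ for every $k$.
- *Long blocks:* $\log L>(\log\Lambda)^2$. Then $\Lambda^kS=o(N)$ for every $k$.

We write $\sum_{b\in j}$ for a sum over the blocks of level $j$, and $\ell_b$ for the size of $b$.

**Lemma 4.** *The following bounds hold uniformly in $\theta\in B$.*

(i) $\sum_{b\in j}\{r(\mu_b)+\min(\ell_b,\|\mu_b\|_{\bar p}^{\bar p})\}\le C2^j\min(1,a_j^\omega)$.

(ii) $\sum_br(\mu_b)\le CN$ *and* $\sum_bw_H(\mu_b)\le CNH^{-c_0}$, *where $c_0=1-1/(\beta\omega)>0$.*

(iii) $V=2^{s/\beta}\Psi(K)S+O(\Lambda^2)$, *where the first term is zero if $L=\infty$.*

(iv) *The sum of $\Delta(\mu_b)$ over central blocks with $\|\mu_b\|^2>\Lambda/4$ is $o(N+S)$.*

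*Proof.* (i) The second term is bounded by (11). When $a_j\ge1$, use $r(\mu_b)\le\ell_b$. When $a_j<1$, bound $r(\mu_b)$ by the risk of soft thresholding at $\tau$. At a scalar mean $v$, that risk is at most
$$e^{-\tau^2/2}+\min(v^2,1+\tau^2)\le e^{-\tau^2/2}+(1+\tau^2)|v|^{\bar p}$$
(Donoho and Johnstone, 1994). Take $\tau^2=2\bar p\log(1/a_j)$ and use (11).

(ii) Combine (i), Lemma 1(iv) and (12).

(iii) We have $\min(\|\mu_b\|^2,2\Lambda)\le(2\Lambda)^{1-\bar p/2}\|\mu_b\|_{\bar p}^{\bar p}$, and level $j$ has at most $2^j/L+1$ blocks. For finite $L$,
$$a_j^{\bar p}(2\Lambda)^{-\bar p/2}=d_j^{-\beta\bar p}/L,\qquad 2\Lambda K/L=2^{s/\beta}S.\tag{14}$$
By (11), level $j$ contributes at most
$$\frac{2\Lambda K}{L}\min(d_j,\xi_j^{\bar p}d_j^{1-\beta\bar p})+2\Lambda\min(1,2^ja_j^{\bar p}).\tag{15}$$
The last terms sum to $O(\Lambda^2)$. Only these terms occur if $L=\infty$.

Conversely, fix $\xi\ge0$ with $\|\xi\|_q\le1$. If $p\ge2$, take
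$$\mu_{j,k}=\min(\sqrt{2\Lambda/L},\ \xi_ja_j).\tag{16}$$
If $p<2$, put a single entry $\sqrt{2\Lambda}$ in each of $\lfloor(K/L)\min(d_j,\xi_j^pd_j^{1-\beta p})\rfloor$ blocks of level $j$. In both cases $\mu/\sqrt n\in B$. Level $j$ contributes the first term of (15), less at most the second. The absent levels $j<0$ account for at most $2\Lambda$.

(iv) For $A\ge1$, separating the entries with $|\mu_i|>A$ gives
$$\kappa(\mu_b)\le4A+2A^{-\bar p}\|\mu_b\|_{\bar p}^{\bar p}.\tag{17}$$
Let $h$ be the maximum of $\log(e\ell_b)$ over central blocks, so that $h\le\min\{\log(eL),C\Lambda\}$. For $0<\eta<1$, take $A^{\bar p}=h^5/\eta$. With $k=5+5/\bar p$,
$$\Delta(\mu_b)\le C_\eta h^k+\min(\ell_b,2\eta\|\mu_b\|_{\bar p}^{\bar p}).$$
At most $4V/\Lambda$ blocks enter the sum. By (11) and (12), the sum is at most
$$C_\eta h^kV/\Lambda+CN\eta^{1/(\beta\bar p)}.$$
By (iii), the first term is $o(N+S)$ for both short and long blocks. Let $\eta\to0$. $\square$

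Shrinking each block to squared norm at most $2\Lambda$ keeps $\theta$ in $B$ and makes $D(\mu_b)\le\Lambda$. Hence $V\le Q$. In the other direction, Lemma 1(iii) gives
$$\rho_\Lambda(\mu_b)\le\frac{\min(\|\mu_b\|^2,2\Lambda)}{1-\epsilon}+r(\mu_b)+\frac{r(\sqrt\epsilon\,\mu_b)}{\epsilon}.$$
By Lemma 4(ii),
$$V\le Q\le V/(1-\epsilon)+C_\epsilon N.\tag{18}$$
In particular, $Q\le C(N+S)$.

*Proof of Theorem 2(i).* By (8), $\ell+u^2\le C(j+2)\ell$ and $e^{-u^2/2}\le n^\gamma2^{-j}\{(j+2)\ell\}^{-8}$. The last terms in Theorem 1(ii) therefore sum over all blocks to at most $Cn^\gamma$. This proves the bound at $\theta=0$. Since $n^\gamma=o(N)$, we omit these terms below.

At level $j$ we have $u^2\le C(j+2)$ and $\lambda\le C(j+2)^6$. If $\|\mu_b\|\le u/2$, use Theorem 1(ii) and $\|\mu_b\|^2\le u^2\min(1,\|\mu_b\|_{\bar p}^{\bar p})$. Otherwise $\|\mu_b\|_{\bar p}\ge1$, and we use Theorem 1(iii) with $(\epsilon,H,t)=(1/2,8,2\lambda)$, Lemma 1(iv), and (17) with $A=1$. In both cases the block risk is at most
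$$C\big\{r(\mu_b)+r(\mu_b/\sqrt2)+(j+2)^6\min(\ell_b,\|\mu_b\|_{\bar p}^{\bar p})\big\}.$$
By Lemma 4(i) and (13), the noncentral levels contribute $o(N)$.

Fix $\epsilon$ and $H$. On central levels, $u^2\ge\Lambda$ for large $n$. For short blocks, $u^2=(2+o(1))\Lambda$ and $\lambda\le(1+o(1))\Lambda$, and we take $t=(1+2\epsilon)\Lambda$. For long blocks we take $t=\Lambda^7$. In both cases, eventually $t\ge\max\{(1+\epsilon)\lambda,u^2/8\}$. In particular, $\rho_t(\mu_b)=\|\mu_b\|^2$ when $\|\mu_b\|\le u/2$.

Apply Theorem 1(ii) to these blocks and Theorem 1(iii) to the others. By Lemma 4(ii) and (iv), the central levels contribute at most
$$(1+3\epsilon)\sum_b\rho_t(\mu_b)+CNH^{-c_0}+o(N+S).$$
For short blocks, Lemma 1(ii) gives $\sum_b\rho_t(\mu_b)\le(1+2\epsilon)Q$. For long blocks, Lemma 1(iv) gives
$$\sum_b\rho_t(\mu_b)\le Q+CNH^{-c_0}+H\Lambda^6V,$$
and the last term is $o(N)$. Letting $\epsilon\to0$ and $H\to\infty$ yields
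$$n\sup_{\theta\in B}E_\theta\|\hat\theta^*-\theta\|^2\le Q+o(N+S).$$
By (3), this implies $Q\ge cN-o(N+S)$. Also $Q\ge V\ge cS-O(\Lambda^2)$. Hence
$$Q\asymp N+S,\tag{19}$$
and the result follows. $\square$

Both lower bounds use a change of measure, in the spirit of the constrained risk inequality of Brown and Low (1996). Let the target $U$ have nonrandom norm. Let $\mathcal L$ be the log likelihood ratio of the marginal law of the data used by $\hat\mu$, relative to their law at $\mu=0$. Apply $\|\hat\mu-U\|^2\ge(1-\epsilon)\|U\|^2-\|\hat\mu\|^2/\epsilon$ on the event $\{\mathcal L\le(1-\epsilon/2)\Lambda\}$. This gives
$$E\|\hat\mu-U\|^2\ge(1-\epsilon)\|U\|^2P\{\mathcal L\le(1-\epsilon/2)\Lambda\}-\epsilon^{-1}e^{(1-\epsilon/2)\Lambda}E_0\|\hat\mu\|^2.\tag{20}$$
Under (4), the last terms sum over all blocks, or all coordinates, to $o(N)$. Indeed, $e^\Lambda n^\gamma=N$ and $\Lambda\asymp\log n$.

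*Proof of Theorem 2(ii).* Choose $\theta\in B$ with $\sum_b\rho_\Lambda(\mu_b)\ge Q-1$. Lemma 1(iv) gives
$$\rho_\Lambda(\mu_b)\le r(\mu_b)+4r(\mu_b/\sqrt2)+8\Lambda\min(1,\|\mu_b\|_{\bar p}^{\bar p}).$$
By Lemma 4(i) and (13), the noncentral blocks contribute $o(N)$ to the sum.

Fix $\epsilon$ and $H$. Set the noncentral blocks to zero. Independently replace each central block by a uniformly random permutation of $\nu_b=\sqrt{1-\epsilon}\,\mu_b$. This prior is supported in $\sqrt n\,B$. We divide the central blocks into three classes.

*Class 1: $D(\mu_b)>\Lambda$.* Here $\rho_\Lambda(\mu_b)=r(\mu_b)$ and $\|\mu_b\|^2>2\Lambda$. By Lemmas 3(ii) and 4(iv), the total Bayes risk on this class is at least $(1-\epsilon)\sum\rho_\Lambda(\mu_b)-o(N+S)$. Since the blocks are independent, this bound holds for arbitrary estimators.

*Class 2: $D(\mu_b)\le\Lambda$ and $\|\mu_b\|^2>H\Lambda$.* Here $\rho_\Lambda(\mu_b)=w_H(\mu_b)$. These terms sum to at most $CNH^{-c_0}$, and we discard them.

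*Class 3: $D(\mu_b)\le\Lambda$ and $\|\mu_b\|^2\le H\Lambda$.* The terms $\rho_\Lambda(\mu_b)=\|\mu_b\|^2$ sum to at most $HV$. For long blocks this is $o(N)$, and we discard them. For short blocks, apply (20) with
$$\mathcal L=Y_{\nu_b}+\log\frac{d\Pi_{\nu_b}}{d\varphi_{G_{\nu_b}}^{\otimes\ell}}.$$
The first term is symmetric in the coordinates. By Lemma 1(ii) and (v), under $\Pi_{\nu_b}$ it has mean at most $(1-\epsilon)\Lambda$ and variance at most $H\Lambda$.

The second term has mean $J(\nu_b)$. Its negative part has mean at most one, because $\log_+v\le v$. Since $\kappa(\nu_b)\le2\sqrt{H\Lambda}+2$, Lemma 3(i) gives $J(\nu_b)=o(\Lambda)$. Therefore, uniformly over the class,
$$P\{\mathcal L>(1-\epsilon/2)\Lambda\}\le\frac{16H}{\epsilon^2\Lambda}+\frac{4\{J(\nu_b)+1\}}{\epsilon\Lambda}=o(1).$$
The average risk on this class is thus at least $\{(1-\epsilon)^2-o(1)\}\sum\rho_\Lambda(\mu_b)-o(N)$.

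Adding the three classes gives
$$n\sup_{\theta\in B}E_\theta\|\hat\theta-\theta\|^2\ge(1-\epsilon)^2Q-CNH^{-c_0}-o(N+S).$$
Use (19), and let $\epsilon\to0$ and $H\to\infty$. $\square$

*Proof of Theorem 3.* Part (i) is (19). In (iii), $S/N\to\infty$, so (18) gives $Q\sim V$, and Lemma 4(iii) applies.

In (ii), $S=o(N)$ and $V=o(N)$. Class 3 in the preceding proof is then negligible, and the bound from Class 1 holds for all estimators. Thus $nR^*\ge(1-o(1))Q$. Theorem 2(i) gives the reverse inequality.

For (iv), part (i) and (3) dispose of subsequences on which $L/L^*\to0$. It remains to consider $L\asymp L^*$, where $S\asymp N$. Let $Q^0=\sup_{\theta\in B}\sum_br(\mu_b)$.

Apply Theorem 2(i) with a value $\gamma'$ chosen so that $\Lambda'/\Lambda\to\eta\in(0,1)$. Lemmas 1(iv), 4(ii) and 4(iii) give
$$nR^*\le Q^0+CNH^{-c_0}+CH\eta^{s/\beta}N+o(N),$$
where $C$ does not depend on $\eta$ or $H$. Letting $\eta\to0$ and then $H\to\infty$ shows that $nR^*\le Q^0+o(N)$.

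Since $q=\infty$, both $Q$ and $Q^0$ are sums of levelwise suprema $Q_j\ge Q_j^0$. Take $j$ with $K\le2^j<2K$.

If $p<2$, then $K/N\to\infty$, so $Q_j^0=o(N)$ by Lemma 4(i). The construction in Lemma 4(iii) gives $Q_j\ge cN$.

If $p\ge2$, then $2^j\asymp N$, $a_j\asymp1$ and $La_j^2\le2\Lambda$. Hence $Q_j\ge2^ja_j^2$, while linear shrinkage gives $Q_j^0\le2^ja_j^2/(1+a_j^2)$.

In both cases $Q\ge nR^*+cN$ for large $n$. $\square$

*Proof of Theorem 4.* When $S\le N$, the result follows from (3) and (19). Assume that $S>N$, so that $L=O(L^*)$. We may suppose that each coordinate estimate reads exactly $L$ distinct positions $i_1,\dots,i_L$.

Let $\nu$ be a mean array whose $L$ largest squared entries sum to at most $2(1-\epsilon)\Lambda$. Under $\nu$, the log likelihood ratio of the randomization and the values read is
$$\mathcal L=\sum_{h=1}^L\nu_{i_h}z_{i_h}+\frac12\sum_{h=1}^L\nu_{i_h}^2.$$
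The first sum is a martingale with variance at most $2\Lambda$. The second term is at most $(1-\epsilon)\Lambda$. By Chebyshev's inequality and (20), every coordinate $i$ satisfies
$$E_\nu(\hat\mu_i-\nu_i)^2\ge(1-\epsilon)\Big(1-\frac8{\epsilon^2\Lambda}\Big)\nu_i^2-\epsilon^{-1}e^{(1-\epsilon/2)\Lambda}E_0\hat\mu_i^2.\tag{21}$$

Suppose that $p\ge2$. Let $\nu$ be $\sqrt{1-\epsilon}$ times the array (16), with $\xi$ nearly optimal. Summing (21) gives total risk at least $\{(1-\epsilon)^2-o(1)\}V-o(N)$. Here $V\asymp Q$, and $V\sim Q$ if $L=o(\log n)$. Both assertions follow for $p\ge2$.

Suppose that $p<2$. Take $K\le2^j<2K$ and $m=\lfloor2^{-\beta p}2^j/L\rfloor$. Put the value $\sqrt\Lambda$ on a uniformly random $m$-subset $F$ of level $j$, and zero elsewhere. By (14), this prior is supported in $\sqrt n\,B$.

Fix a position $i$ at level $j$, and let $\nu^{(i)}$ have the single nonzero entry $\sqrt\Lambda$ at $i$. Compute $\hat\mu_i$ under the prior and under $\nu^{(i)}$, using the same noise and randomization. The second computation does not depend on $F$. Given that computation and the event $i\in F$, the probability that it reads another member of $F$ is at most
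$$L(m-1)/(2^j-1)\le2^{-\beta p}\le1/2.$$
If it reads no other member, the two computations coincide. The average risk under the prior is therefore at least
$$\frac m{2^{j+1}}\sum_iE_{\nu^{(i)}}(\hat\mu_i-\sqrt\Lambda)^2\ge(1/4-o(1))\,m\Lambda-o(N),$$
by (21) with $\epsilon=1/2$. Finally $K/L\to\infty$, so $m\Lambda\asymp S\asymp Q$. $\square$

*Proof of Corollary 1.* Under (c), $L/L^*\to\infty$ for every body, so Theorems 2(i) and 3(ii) give (b). Clearly (b) implies (a). Under (a), condition (4) holds with $\gamma=0$. Theorems 3(i) and 4 then give $\liminf L/(\log n)^{s/s_*}>0$ for every body. The exponent $s/s_*$ is unbounded over (2), which proves (c).

For $p\ge1$ and $s\ge1/p$, we have $s/s_*\le2$, with equality at $s=p=1$. The same theorems give the last assertion. $\square$

*Proof of Proposition 1.* Each of the three rules has the form $\hat\mu=\alpha(x)x$ with $0\le\alpha\le1$. Each vanishes when $\|x\|^2\le\lambda$ and satisfies $\|\hat\mu-x\|^2\le\lambda$. In the middle SCAD range, the last property follows from
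$$\|\hat\mu-x\|=\frac{a\lambda-\|x\|^2}{(a-2)\|x\|}\le\frac{\lambda}{\|x\|}.$$

Suppose that $\|\mu\|\le u/2$. Gaussian concentration gives $P_\mu(\|x\|^2>\lambda)\le e^{-(u-\|\mu\|)^2/2}$, and the loss is at most $4\ell+4u^2+2\|z\|^2$. The proof of Theorem 1(ii) therefore applies. In particular, (4) holds.

For the other blocks, $\|\hat\mu-\mu\|\le\min(\|\mu\|,\sqrt\lambda)+\|z\|$. The risk is thus at most $\{\min(\|\mu\|,\sqrt\lambda)+\sqrt\ell\}^2$. On central levels $\ell=o(\Lambda)$, $\lambda\sim2\Lambda$ and $\|\mu\|^2>\Lambda/4$, so this bound is $(1+o(1))\min(\|\mu\|^2,2\Lambda)$.

On noncentral levels, each block risk is at most $C(j+\Lambda)\min(1,\|\mu\|_{\bar p}^{\bar p})$, apart from terms that sum to $O(n^\gamma)$. By Lemma 4(i) and (13), these levels contribute $o(N)$. The total risk is at most $(1+o(1))V+o(N)\le(1+o(1))Q$. Theorem 2(ii) gives the reverse inequality. $\square$
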